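# Anchored Feasible Generalized Least Squares: Efficient and Non-Conservative Inference under Unrestricted Treatment Effect Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment effects vary freely across entities and periods, clustered standard errors in difference-in-differences count that variation as noise. With $T$ periods, the resulting confidence intervals can be too long by a factor of order $\sqrt T$. We propose anchored feasible generalized least squares (AFGLS), which fits each cohort's error covariance only to products that have an untreated factor. Over a nonparametric class of errors that includes ARMA processes, long memory, unit roots and their mixtures, AFGLS is asymptotically equivalent to infeasible efficient GLS, and its interval has asymptotically exact coverage. The panel length can be fixed or exceed every power of the cohort size $n$. We also determine the best attainable accuracy of a standard error. If $r$ is the ratio of heterogeneity to noise and $p$ is the fraction of periods before the first adoption, the minimax relative error in long panels is $\min\{(1+r)n^{-1/2},\,n^{-\arcsin(p)/\pi}\}$, up to arbitrarily small powers of $n$. AFGLS attains this rate without knowledge of $r$.

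## 1 Introduction

The imputation estimator of Borusyak, Jaravel and Spiess (2024), which we call OLS, allows a separate treatment effect for each entity and period under staggered adoption. It is inefficient when errors are serially correlated. Chaudhuri (2026) improves it by Targeted FGLS (TFGLS), which tunes a small working covariance model to minimize the variance of the estimator of interest. Chen, Sant'Anna and Xie (2025) attain full efficiency with an unrestricted covariance for each cohort. Both theories hold $T$ fixed.

A more precise estimator need not give a more informative interval. The clustered variance estimator converges to the true variance plus a term that measures effect heterogeneity, and no choice of GLS weights reduces that term. In the heterogeneous-effect simulations of Chaudhuri (2026), the true standard deviation is as little as 6% of the reported standard error. As $T$ grows, noise averages out while persistent heterogeneity does not, so this ratio can tend to zero. The conclusion of that paper leaves inference with unrestricted heterogeneity and growing $T$ as an open problem.

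Some restriction on the errors is needed, since an arbitrary shock that begins at the adoption date cannot be told apart from a treatment effect. We show that restrictions on their time series behavior suffice. Our starting point is the fact behind the consistency of TFGLS: heterogeneity does not bias the covariance between an untreated contrast and a treated one. If the errors have stationary increments, these *anchored* covariances determine the entire covariance matrix, including its treated block.

We have four results.

First, for fixed $T$, stationary increments and two untreated periods give efficient estimation and asymptotically exact inference (Proposition 1).

Second, in our main result, both properties hold over a nonparametric error class for panels of nearly any length (Proposition 2). The estimator combines anchored moments, which become noisy when heterogeneity is large, with extrapolation from the untreated periods. It needs no mixing condition, no equality of covariances across cohorts and no sample splitting. In long panels it needs no bound on the treatment effects.

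Third, no standard error has a better rate exponent at any level of heterogeneity (Proposition 3). We also show that stationarity alone does not permit intervals of oracle length once $r^2/n\to\infty$.

Fourth, with a nonstationary covariance component shared by the cohorts, the method still gives asymptotically exact inference for OLS and for a version of TFGLS (Proposition 4).

Related literature: Kiefer (1980) and Hansen (2007) study panel FGLS with homogeneous effects. Yap (2026) shows that quadratic variance estimators cannot be consistent when the covariance class can absorb heterogeneous means, and characterizes the conservative ones. The idea of using time series restrictions to separate coefficient heterogeneity from noise appears in Arellano and Bonhomme (2012), for short panels with random coefficients. Methods for few treated units borrow the error distribution from controls (Conley and Taber, 2011) or from a long, weakly dependent pre-period; see Alvarez, Ferman and Wüthrich (2025). Here the controls may have a different covariance, dependence may be strong, and the required lags may exceed the pre-period.

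Our error class builds on the AR(1) mixtures of Granger (1980). Berg and Song (2023) fit such mixtures by least squares, and Guerrier et al. (2013) match moments at dyadic scales. The arcsine exponent for deterministic extrapolation of completely monotone functions is due to Brown and Grabovsky (2024), and our least favorable function resembles their eigenfunctions. What we add is a relative error bound that holds for all contrasts at once, the resulting efficient inference, and the sharp trade-off with treatment effect heterogeneity.

Outline: Section 2 gives the background. Section 3 defines AFGLS and states the results. Section 4 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Motivation from a four-period example

Let $y_{i,t}=\lambda_i+1(t\ge3)\tau_{i,t}+u_{i,t}$ for $i\le n$ and $t\le4$, with arbitrary constants $\tau_{i,t}$. Suppose that the first differences of the errors have autocovariances $c(k)$. The best linear unbiased estimator (BLUE) of the average effect at $t=4$ and its variance are

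$$
(\bar y_4-\bar y_2)-\frac{c(1)+c(2)}{c(0)}(\bar y_2-\bar y_1),\qquad
\frac1n\Big[2c(0)+2c(1)-\frac{(c(1)+c(2))^2}{c(0)}\Big].
$$

A clustered variance estimator adds the dispersion of the $\tau_{i,4}$ to the bracket. The untreated cells reveal only $c(0)$. However, the sample covariance of $y_{i,2}-y_{i,1}$ with $y_{i,2+k}-y_{i,1+k}$ is unbiased for $c(k)$, whatever the effects are. Both displayed quantities can therefore be estimated.

Two difficulties arise when $T$ grows. There may be far more autocovariances than entities. In addition, heterogeneity adds noise to the anchored moments, and the relative size of this noise can be $\sqrt{T/n}$.

### 2.2 Framework

**Model:** The panel is balanced. There is a never-treated cohort $c=0$ and a fixed number of treated cohorts $c=1,\dots,G$. Cohort $c$ has $n_c$ entities and is untreated through period $P_c$, with $P_0=T$. For $i\in c$,

$$
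y_{i,t}=\lambda_i+\beta_t+1(t>P_c)\tau_{i,t}+u_{i,t}.
$$

Only the errors are random. Put $n=\min_c n_c$ and $P=\min_cP_c$. Limits are taken as $n\to\infty$ along arbitrary sequences of designs and distributions, so our conclusions are uniform.

**Notation:** A *contrast* is a vector in $\mathbb R^T$ whose entries sum to zero. We treat covariances as forms on contrasts, writing $\Gamma[D,D']$ for the bilinear form, $\Gamma[D]=\Gamma[D,D]$, and $\preceq$ for the order on contrasts. Let $\Sigma_c=n_c^{-1}\sum_{i\in c}\operatorname{Var}(u_i)$. Bars denote cohort means, and the vector $\tau_i$ is zero in untreated periods.

**Target estimand:** The target is $\tau_w=\sum_c\sum_{t>P_c}w_{c,t}\bar\tau_{c,t}$, for given weights that are not all zero. This covers event-study coefficients and their averages.

**Efficiency benchmark:** The estimator $\hat\tau(\kappa)=\sum_c\kappa_c'\bar y_c$ is unbiased when each $\kappa_c$ is a contrast, $\sum_c\kappa_c=0$, and $\kappa_{c,t}=w_{c,t}$ for $t>P_c$. Let $\mathcal K$ be this affine set of weights. Define

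$$
V(\kappa)=\sum_c\frac{\Sigma_c[\kappa_c]}{n_c},\qquad
\kappa^*=\arg\min_{\mathcal K}V,\qquad V^*=V(\kappa^*). \tag{1}
$$

When covariances are equal within cohorts, $\hat\tau(\kappa^*)$ is the BLUE. It then also equals the infeasible estimator of Chen, Sant'Anna and Xie (2025), by Proposition 10 of Chaudhuri (2026).

**Heterogeneity:** Define

$$
\Theta_c[D]=\frac1{n_c}\sum_{i\in c}\{D'(\tau_i-\bar\tau_c)\}^2,\qquad
r^2=\max_c\sup_{D\ne0}\frac{\Theta_c[D]}{\Sigma_c[D]}.
$$

The clustered variance estimator overstates the variance by a factor of up to $1+r^2$.

### 2.3 The error class and assumptions

Write $s=2-2\cos\omega$. Up to scale, the first difference of an AR(1) process with coefficient $\rho\in[0,1]$ has spectral density

$$
g_\rho(\omega)=\frac{(1+\rho)s}{(1-\rho)^2+\rho s}.
$$

Here $\rho=0$ is white noise and $\rho=1$ is a random walk. Let $\mathcal C_K$ consist of the covariances whose first differences have autocovariances $(2\pi)^{-1}\int_{-\pi}^{\pi}\cos(k\omega)g(\omega)\,d\omega$, where

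$$
g(\omega)=\int_{[0,1]}\varphi_\rho(\omega)g_\rho(\omega)\,d\nu(\rho). \tag{2}
$$

In (2), $\nu$ is any finite positive measure. Each $\varphi_\rho(\omega)=\sum_l\varphi_{\rho,l}e^{\mathrm il\omega}$ is an even function with $\varphi_\rho\ge1/K$ and $|\varphi_{\rho,l}|\le Ke^{-|l|/K}$.

The class $\mathcal C_K$ is a convex cone, and $\mathcal C_1$ is the set of AR(1) mixtures. The measure $\nu$ may change with $T$, so local-to-unity errors are included. Fractional integration of order $d\in(0,1)$ is included because $s^{1-d}$ is proportional to $\int_0^\infty s(s+x)^{-1}x^{-d}dx$. For large $K$, the factor $\varphi_\rho$ accommodates any fixed stable and invertible ARMA filter.

**Assumptions** (with a fixed $K\ge3$)**:**

- **(A1)** The $u_i$ are independent with mean zero. Each $\Sigma_c$ is positive definite on contrasts, and $E(D'u_i)^4\le K\Sigma_c[D]^2$ for all $i\in c$ and all contrasts $D$.
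- **(A2)** $n_c^{-1}\sum_{i\in c}E(u_{i,t}-u_{i,t'})^2=2\gamma_c(|t-t'|)$ for some functions $\gamma_c$.
- **(A3)** $\Sigma_c\in\mathcal C_K$ for every $c$.
- **(A4)** $|\tau_{i,t}|\le K$, and $\gamma_c(1)\ge1/K$ in the treated cohorts.

**Remark:** (A2) says that increments are stationary, and it is implied by (A3). Both restrict only the cohort averages of the covariances. We call $\gamma_c$ the variogram. (A4) is used only to bound $r$ in terms of $T$.

## 3 AFGLS: Theory

### 3.1 Definition

Fix a small $\zeta>0$ and put $m=\lfloor n^\zeta\rfloor$. Let $\mathcal B=\{1,2,4,\dots\}$, stopping at the first $b$ with $mb\ge T$. For each $b\in\mathcal B$, divide the first periods into $m_b=\min(m,\lfloor T/b\rfloor)$ consecutive blocks of length $b$. For $1\le j<m_b$, let $D_{b,j}$ be the contrast that subtracts the mean of block $j$ from the mean of block $j+1$. Under the conditions below, $D_{b,1}$ involves only untreated periods once $n$ is large. It is the anchor.

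Let $\widehat C_c$ be the sample covariance of the $y_i$ in cohort $c$, with divisor $n_c$. Given a working class $\mathcal W$, let $\widehat\Sigma_c\in\mathcal W$ minimize

$$
Q_c(\Gamma)=\sum_{b\in\mathcal B}\sum_{j<m_b}
\frac{\{\widehat C_c[D_{b,1},D_{b,j}]-\Gamma[D_{b,1},D_{b,j}]\}^2}
{\widehat C_c[D_{b,1}]\;\widehat C_c[D_{b,j}]}. \tag{3}
$$

If the infimum is not attained, take a point within $1/n$ of it. For $\mathcal W=\mathcal C_1$, this is nonnegative least squares in $\nu$.

Let $\hat\kappa$ and $\widehat V$ be the minimizer and the minimum in (1) with $\widehat\Sigma_c$ in place of $\Sigma_c$. The AFGLS estimator is $\hat\tau(\hat\kappa)$, and its interval is $\hat\tau(\hat\kappa)\pm z_{\alpha/2}\widehat V^{1/2}$.

**Remark:** Heterogeneity does not bias the moments matched in (3). It inflates the denominators of exactly those moments that it makes noisy. This is why $r$ need not be known.

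### 3.2 First-order asymptotic properties

The next two results establish, for a rate $\delta_n\to0$, that

$$
\Big|\frac{\widehat V}{V^*}-1\Big|+\frac{|\hat\tau(\hat\kappa)-\hat\tau(\kappa^*)|}{\sqrt{V^*}}=O_P(\delta_n),
\qquad
\frac{\hat\tau(\hat\kappa)-\tau_w}{\widehat V^{1/2}}\xrightarrow{d}\mathrm{Normal}(0,1). \tag{4}
$$

The interval then has limiting coverage $1-\alpha$ and, to first order, the length of the oracle interval that uses the true covariances.

**Proposition 1.** *Let $T$ be fixed, $P\ge2$ and $r^2=o(n)$. Assume (A1) and (A2), and that in each cohort the average covariance matrix of the first differences has condition number at most $K$. Let $\mathcal W$ be the set of all forms that are Toeplitz in first differences. Then (4) holds with $\delta_n=(1+r)n^{-1/2}$.*

For $p\in(0,1)$, put $\chi=\arcsin(p)/\pi$. From now on,

$$
\delta_n=n^{6\zeta}\times
\begin{cases}
(1+r)n^{-1/2}, & T\le m,\\
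\min\{(1+r)n^{-1/2},\ n^{-\chi}\}, & T>m.
\end{cases} \tag{5}
$$

**Proposition 2.** *Assume (A1) and (A3). Let $P\ge\max(2,pT)$, $\log T=n^{o(1)}$ and $0<\zeta<\chi/9$. Let $\mathcal W$ be any subset of $\mathcal C_K$ that contains the $\Sigma_c$. If the rate (5) tends to zero, then (4) holds. In particular:*

*(i) If $T>m$, then (4) holds for every array of treatment effects, however large.*

*(ii) Under (A4), $r=O(\sqrt T)$, and (4) holds with no further condition on $T$.*

**Remarks:** First, the treated cohorts may have covariances unrelated to that of the controls, and the treated window may be many times longer than the untreated one.

Second, under (A4) the bound has two regimes. Apart from the factor $n^{6\zeta}$, it is $\sqrt{T/n}$ up to $T=n^{1-2\chi}$, and it stays at $n^{-\chi}$ for all longer panels. With adoption at mid-sample, the transition occurs at $T=n^{2/3}$ and the long-panel rate is $n^{-1/6}$. The relative error of the clustered variance estimator can be of order $T$ throughout.

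Third, suppose that $T>m$ and only the terms with $(j+1)b\le P$ are kept in (3). The same proof gives (4) at rate $n^{6\zeta-\chi}$. The $t$-statistic then does not involve the effects at all. This version covers the realized $\tau_w$ even if the effects are random and depend arbitrarily on the errors.

### 3.3 Lower bounds

Consider two cohorts of $n$ entities, one never treated and one treated after period $P$. The target is the average effect over the treated cells. Errors are normal and identically distributed within cohorts. Let $P/T\to p\in(0,1)$, $\log T=n^{o(1)}$, and $T\ge n^{c_0}$ for some $c_0>0$. Let $r_n\ge1$ be given.

**Proposition 3.**

*(i) For every $\zeta>0$ and every estimator $\widetilde V$,*

$$
\liminf_n\ \sup\ \Pr\Big(\Big|\frac{\widetilde V}{V^*}-1\Big|>n^{-\zeta}\min\{r_nn^{-1/2},\,n^{-\chi}\}\Big)\ge\frac12,
$$

*where the supremum is over models with $\Sigma_c\in\mathcal C_1$ and $r\le r_n$. The same holds with $r_n=\sqrt T$ when the restriction $r\le r_n$ is replaced by (A4).*

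*(ii) Let $r_n^2/n\to\infty$. Suppose that an interval has asymptotic coverage at least $1-\alpha$, uniformly over models with (A2) and $r\le r_n$. Then, for some $c>0$ and along some sequence of these models, its length exceeds $(1+c)\,2z_{\alpha/2}\sqrt{V^*}$ with probability at least $c$. If $T\ge n^2$, the same holds when the restriction $r\le r_n$ is replaced by (A4).*

**Remarks:** Both parts apply to all procedures, including those that use the treated outcomes nonlinearly. Part (i) shows that both exponents in (5) are sharp. Once $r$ exceeds $n^{1/2-\chi}$, the treated outcomes cannot improve the worst-case exponent. Part (ii) shows that (A3) cannot be weakened to (A2) in Proposition 2, even when the effects are bounded.

### 3.4 Nonstationary errors and TFGLS

Error variances may change over calendar time. It is then enough to restrict the differences between cohorts.

- **(A3')** For each treated cohort there are $\Gamma_c,\Gamma_c'\in\mathcal C_K$ with $\Sigma_c-\Sigma_0=\Gamma_c-\Gamma_c'$ and $\Sigma_0+\Sigma_c\preceq K(\Gamma_c+\Gamma_c')\preceq K^2\Sigma_c$.

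For example, (A3') allows a common covariance that is arbitrary apart from a bounded condition number. It covers the time-varying variances in Design 2 of Chaudhuri (2026).

In the numerators of (3), replace $\widehat C_c$ by $\widehat C_c-\widehat C_0$ and $\Gamma$ by $\Gamma-\Gamma'$. Minimize over $\Gamma,\Gamma'\in\mathcal C_K$ subject to

$$
(\Gamma+\Gamma')[D_{b,1}]\le2K\widehat C_c[D_{b,1}]\quad\text{for all }b\in\mathcal B.
$$

Set $\widehat\Sigma_0=\widehat C_0$ and $\widehat\Sigma_c=\widehat C_0+\widehat\Gamma_c-\widehat\Gamma_c'$.

Let $\mathcal A\subset\mathcal K$ be a nonrandom affine set of bounded dimension. It may consist of the OLS weights alone. It may also be the affine hull of the OLS weights and finitely many working-model GLS weights. Minimizing the estimated variance over $\mathcal A$ is then a version of TFGLS.

**Proposition 4.** *Assume (A1), (A3'), the conditions of Proposition 2 on $P$, $T$ and $\zeta$, and $n^{2\zeta}\delta_n\to0$. Define $\kappa^*,V^*,\hat\kappa,\widehat V$ with $\mathcal A$ in place of $\mathcal K$. Then (4) holds at rate $n^{2\zeta}\delta_n$. If $T>m$, this requires no condition on the treatment effects.*

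## 4 Conclusion

Unrestricted treatment effects do not force conservative inference, and a long panel does not force a parsimonious working model. For errors in $\mathcal C_K$, one least squares fit delivers both the efficient weights and their true variance, with the best possible rate exponent for the latter.

Our results concern a fixed number of large cohorts, no covariates, and a pre-period that is a positive fraction of the panel. They are asymptotic, and we have not studied small-sample performance. The long-panel rate is slow when $p$ is small, and Proposition 3 shows that this cannot be avoided without further assumptions.

## Appendix A: Proofs

Throughout, $n$ is large. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $K,p,\zeta$ and $G$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$.

**Lemma 5.** *Assume (A1). Let $D,\tilde D$ be contrasts, with $D$ supported on the untreated periods of cohort $c$. Put $v=\Sigma_c[\tilde D]+\Theta_c[\tilde D]$. Then*

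$$
E\{(\widehat C_c-\Sigma_c)[D,\tilde D]\}^2\lesssim\Sigma_c[D]\,v/n,\qquad
E(\widehat C_c[\tilde D]-v)^2\lesssim v^2/n.
$$

**Proof of Lemma 5:** Let $X_i=D'u_i$, $Z_i=\tilde D'u_i$ and $d_i=\tilde D'(\tau_i-\bar\tau_c)$. Since $\bar d=0$,

$$
\widehat C_c[D,\tilde D]=\overline{XZ}-\bar X\bar Z+\overline{Xd},\qquad
\widehat C_c[\tilde D]=\overline{Z^2}-\bar Z^2+2\,\overline{Zd}+\Theta_c[\tilde D].
$$

By (A1), $\overline{XZ}$ has mean $\Sigma_c[D,\tilde D]$ and variance at most $K\Sigma_c[D]\Sigma_c[\tilde D]/n$. Also $E\bar X^4\le3K\Sigma_c[D]^2/n^2$ and $E(\overline{Xd})^2\le\sqrt K\,\Sigma_c[D]\Theta_c[\tilde D]/n$. The same bounds hold with $(Z,\tilde D)$ in place of $(X,D)$. Cauchy–Schwarz completes the proof. ∎

The next lemma is the reason that no sample splitting is needed.

**Lemma 6.** *Assume (A1). Then $(\hat\tau(\kappa)-\tau_w)/\sqrt{V(\kappa)}$ is asymptotically standard normal for any nonrandom $\kappa\in\mathcal K$.*

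*Next, let $B_{c,k}$ be finitely many nonrandom forms with $-\Sigma_c\preceq B_{c,k}\preceq\Sigma_c$. Let $e_{c,k}\ge0$ be nonrandom numbers with sum $\delta\le1/2$. Suppose that, on an event $\mathcal E$,*

$$
\widehat\Sigma_c-\Sigma_c=\sum_k\theta_{c,k}B_{c,k},\qquad|\theta_{c,k}|\le e_{c,k}.
$$

*Then $|\widehat V/V^*-1|\le\delta$ on $\mathcal E$, and $E[1_{\mathcal E}|\hat\tau(\hat\kappa)-\hat\tau(\kappa^*)|]\le2\delta\sqrt{V^*}$.*

**Proof of Lemma 6:** Give the tuples of contrasts the Hilbert norm $\|\kappa\|^2=V(\kappa)$, and let $\xi(\kappa)=\sum_c\kappa_c'\bar u_c$. Then $E\xi(\kappa)^2=\|\kappa\|^2$, and $\hat\tau(\kappa)-\tau_w=\xi(\kappa)$ on $\mathcal K$. The fourth moments of the independent summands of $\xi(\kappa)$ add up to at most $K\|\kappa\|^4/n$. Lyapunov's theorem gives the first claim.

On $\mathcal E$, the estimated variance form is $\langle\kappa,(I+B)\kappa\rangle$ with $B=\sum_a\theta_aB_a$. Here $a=(c,k)$, and each $B_a$ is a nonrandom self-adjoint operator of norm at most one. Thus $\|B\|\le\delta$, which gives the bound on $\widehat V$.

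Let $\Pi$ be the orthogonal projector onto $\mathcal K-\mathcal K$. The first-order conditions are $\Pi\kappa^*=0$ and $\Pi(I+B)\hat\kappa=0$. They give $\hat\kappa=(I+\Pi B)^{-1}\kappa^*$. Expanding the inverse, on $\mathcal E$,

$$
|\xi(\hat\kappa-\kappa^*)|\le\sum_{l\ge1}\ \sum_{a_1,\dots,a_l}e_{a_1}\cdots e_{a_l}\,|\xi(\Pi B_{a_1}\cdots\Pi B_{a_l}\kappa^*)|.
$$

Every argument of $\xi$ on the right is nonrandom and has norm at most $\sqrt{V^*}$. The expectation of the right side is therefore at most $\sqrt{V^*}\sum_{l\ge1}\delta^l$. ∎

For a contrast $D$, put $A_t=\sum_{t'\ge t}D_{t'}$ for $2\le t\le T$, and $A_t=0$ otherwise. Then $D'u=\sum_tA_t(u_t-u_{t-1})$.

**Proof of Proposition 1:** For large $n$, $\mathcal B=\{1\}$, and the fitted autocovariance at lag $k$ is $\widehat C_c[D_{1,1},D_{1,k+1}]$. By Lemma 5, its error is $\gamma_c(1)\,O_P((1+r)/\sqrt n)$. In $\widehat\Sigma_c[D]$, this autocovariance multiplies a fixed form of absolute value at most $2|A|^2$. The condition number bound gives $2\gamma_c(1)|A|^2\le K\Sigma_c[D]$. There are finitely many lags. Lemma 6 therefore applies with $\delta=C(1+r)/\sqrt n$, on an event whose probability is arbitrarily close to one for large $C$. ∎

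We now describe the structure of $\mathcal C_K$. Consider a form $\Gamma$ with stationary increments, variogram $\gamma$ and increment autocovariances $c(k)$. Define its *slope*

$$
h(k)=\gamma(k+1)-\gamma(k)=\tfrac12c(0)+\sum_{l=1}^kc(l).
$$

Define also the forms $M_k[D]=\sum_{t\in\mathbb Z}(A_{t+k}-A_t)^2$. We have $2\sum_tA_tA_{t+k}=2|A|^2-M_k[D]$ and $M_{T-1}[D]=2|A|^2$. Hence

$$
\Gamma=\sum_{k=1}^{T-2}\{h(k-1)-h(k)\}M_k+h(T-2)M_{T-1}. \tag{6}
$$

For $\Gamma\in\mathcal C_K$, fix a representation (2) and define its *scale function*

$$
S(y)=\int\min\{1,(y(1-\rho))^{-2}\}\,d\nu(\rho),\qquad y>0.
$$

Scale functions add when forms are added. We repeatedly use the facts that $S(y)$ is nonincreasing and $y^2S(y)$ is nondecreasing.

**Lemma 7.** *For $\Gamma\in\mathcal C_K$:*

*(a) $S(k)M_k[D]\lesssim\Gamma[D]$ for all $k\ge1$ and all contrasts $D$.*

*(b) $\Gamma[D_{b,1}]\asymp bS(b)$ for all integers $1\le b\le T/2$.*

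*(c) For each integer $q\ge1$ there is a function $h_q$, holomorphic on $\operatorname{Re}z>q$, with $|h_q(z)|\lesssim S(\operatorname{Re}z-q)$. For integers $k>q$, it satisfies $|h(k)-h_q(k)|\lesssim e^{-q/K}k^2S(k)$.*

**Proof of Lemma 7:** The ratio of $g_\rho$ to $\min\{1,s/(1-\rho)^2\}$ lies in $[1/2,4]$, and $\varphi_\rho\asymp1$. Therefore

$$
\min(1,k^2s)\,S(k)\lesssim g(\omega)\lesssim(1+k^2s)\,S(k).
$$

By Parseval's identity, $\Gamma[D]$ and $M_k[D]$ are the integrals of $|\widehat A(\omega)|^2/2\pi$ against $g$ and against $2-2\cos k\omega$. Since $2-2\cos k\omega\le\min(4,k^2s)$, part (a) follows.

For $D=D_{b,1}$, we have $|D|^2=2/b$, $|A|^2\le2b$ and $M_b[D]\ge b/3$. The upper bound on $g$ gives $\Gamma[D]\lesssim S(b)(|A|^2+b^2|D|^2)$. Together with (a), this proves (b).

The slope associated with $g_\rho$ is $\rho^k$ for $k\ge0$. Extend slopes to negative integers by $h(-k-1)=-h(k)$. Then, for every integer $k$,

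$$
h(k)=\frac1{4\pi}\int_{-\pi}^\pi g(\omega)\frac{\sin((k+\frac12)\omega)}{\sin(\omega/2)}\,d\omega .
$$

Multiplying $g_\rho$ by $\varphi_\rho$ thus convolves its slope with the sequence $(\varphi_{\rho,l})$. Set

$$
h_q(z)=\int\sum_{|l|\le q}\varphi_{\rho,l}\,\rho^{z-l}\,d\nu(\rho).
$$

The bound on $h_q$ follows from $\rho^y\le\min\{1,(y(1-\rho))^{-2}\}$. The omitted terms total at most a constant times $e^{-q/K}S(1)\le e^{-q/K}k^2S(k)$. ∎

**Lemma 8.** *Let $P,T,\zeta$ be as in Proposition 2, and put $\varepsilon=n^{\zeta-1/2}$. Let $\Delta$ be the difference of two members of $\mathcal C_K$, and let $S$ be the scale function of their sum. Suppose that, for all $b\in\mathcal B$ and $j<m_b$,*

$$
|\Delta[D_{b,1},D_{b,j}]|\lesssim\varepsilon\,bS(b)\times
\begin{cases}1,&(j+1)b\le P,\\ 1+r,&\text{otherwise.}\end{cases} \tag{7}
$$

*Then $\Delta=\sum_{k=1}^{T-1}\theta_kS(k)M_k$ with $|\theta_k|\le e_k$. The numbers $e_k$ do not depend on the two members, and $\sum_ke_k\lesssim\delta_n$.*

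**Proof of Lemma 8:** In this proof, $h$ and $h_q$ denote differences between the two members. They satisfy Lemma 7(c) with the present $S$. Fix an integer $\ell$ with $\zeta(\ell-1)\ge1$.

**Step 1: Observed lags.** Let $(L,\varepsilon')$ be either $(P,\varepsilon)$ or $(T,(1+r)\varepsilon)$. We claim that

$$
\begin{aligned}
|h(k)|&\lesssim\varepsilon'm^4S(k+1),&&0\le k\le L-2,\\
(k+1)|h(k)-h(k+1)|&\lesssim\varepsilon'm^4S(k+1),&&0\le k\le L-3.
\end{aligned} \tag{8}
$$

For $k\le m-3$, use (7) with $b=1$. Each autocovariance involved is at most a constant times $\varepsilon'S(1)\le\varepsilon'm^2S(k+1)$, and (8) follows.

For $k\ge m-2$, take the smallest $b\in\mathcal B$ with $mb\ge k$. Then $m/2\le k/b\le m$. Let $U_1,U_2,U_3$ be independent and uniform on $\{0,\dots,b-1\}$, and put $U=U_1-U_2+U_3$.

At lag $j\ge1$, the block means have variogram $E\gamma(jb+U_1-U_2)-E\gamma(|U_1-U_2|)$. Their slope is therefore $b\,Eh(jb+U)$. Writing that slope as a sum of autocovariances gives

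$$
b\,Eh(jb+U)=\tfrac12\Delta[D_{b,1}]+\sum_{l=2}^{j+1}\Delta[D_{b,1},D_{b,l}].
$$

For $1\le j\le\lfloor k/b\rfloor-2$, at most $m$ blocks are involved, and they end by period $L$. By (7),

$$
|Eh(jb+U)|\lesssim\varepsilon'mS(b)\le\varepsilon'm^3S(k).
$$

Take $q=\lfloor k/4\rfloor$. Then $|h_q|\lesssim S(k)$ on $\operatorname{Re}z\ge k/2$. Let $R$ be the Taylor polynomial of $h_q$ at $k$ of degree $\ell-1$. By Cauchy's estimate and Lemma 7(c), for integers $t$ with $|t-k|\le k/4$,

$$
|h(t)-R(t)|\lesssim\{(|t-k|/k)^\ell+k^2e^{-q/K}\}S(k). \tag{9}
$$

Use the $\ell$ largest values of $j$ in the range above. For these, $|jb+U-k|\le(\ell+3)b\le k/4$. Hence the polynomial $x\mapsto ER(k+bx+U)$ is at most a constant times

$$
\Lambda=(\varepsilon'm^3+m^{-\ell})S(k)
$$

in absolute value at $\ell$ unit-spaced points of a bounded interval. By Lagrange interpolation, its coefficients are $O(\Lambda)$.

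Since $|U|\le2b$, these coefficients are obtained from those of $x\mapsto R(k+bx)$ by a triangular matrix with unit diagonal and bounded entries. The coefficients of $R(k+bx)$ are thus also $O(\Lambda)$. It follows that $|R(k)|\lesssim\Lambda$ and

$$
k|R(k)-R(k+1)|\lesssim(k/b)\Lambda\le m\Lambda.
$$

Applying (9) at $t=k$ and $t=k+1$, and using $m^{1-\ell}\lesssim1/n$, proves (8).

With $L=T$, (6) and (8) give the required representation with

$$
\sum_ke_k\lesssim(1+r)\varepsilon m^4\log T\le(1+r)n^{6\zeta-1/2}.
$$

**Step 2: Extrapolated lags.** Now let $T>m$. Use (8) with $L=P$, and put $\eta=n^{5\zeta-1/2}$. Fix a small $x>0$, chosen below as a function of $p$ and $\zeta$. Define

$$
F(z)=h_q(Pz)/S(P),\qquad q=\lfloor xP\rfloor.
$$

By Lemma 7(c), $F$ is bounded by a constant on $\operatorname{Re}z\ge3x/2$. Since $P\ge pm$, both $P^3e^{-q/K}$ and $P^{-\ell}$ are $O(1/n)$. Thus (8) gives $|F(k/P)|\lesssim\eta$ for integers $k\in[2xP,P-2]$. Interpolation at $\ell$ consecutive such points has error $O(P^{-\ell})$, so $|F|\lesssim\eta$ on the whole segment $[2x,1-x]$.

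We use the two-constants theorem (Ransford, 1995, Section 4.3). It states that a bounded holomorphic function with boundary modulus at most $C$, and at most $C\eta$ on a boundary set, is bounded by $C\eta^{\varpi(z)}$, where $\varpi$ is the harmonic measure of that set.

Take as domain the half-plane $\operatorname{Re}z>2x$ with the segment removed. The map $z\mapsto\arcsin\{(1-3x)/(z-2x)\}$ sends it onto the strip with real part in $(0,\pi/2)$. The segment corresponds to the right edge. Its harmonic measure is therefore

$$
\varpi(z)=\frac2\pi\operatorname{Re}\arcsin\frac{1-3x}{z-2x},
$$

which extends continuously to the segment with value one.

For small enough $x$, we have $\varpi\ge2\chi-\zeta$ at all points within distance $2x$ of $[1,1/p]$. Cauchy's estimate then gives $|F|+|F'|\lesssim\eta^{2\chi-\zeta}$ on $[1-x,1/p]$. Consequently, for $P-2\le k\le T-2$,

$$
|h(k)|+P|h(k)-h(k+1)|\lesssim\eta^{2\chi-\zeta}S(k+1).
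$$

Use this bound in (6) for these lags, and use (8) for the shorter ones. We obtain

$$
\sum_ke_k\lesssim\eta\log T+\eta^{2\chi-\zeta}\lesssim n^{6\zeta-\chi}.
$$

Taking the better of Steps 1 and 2 proves the lemma. ∎

**Proof of Proposition 2:** The criterion (3) has at most $n^{\zeta+o(1)}$ terms. Apply Lemma 5, Chebyshev's inequality and a union bound. With probability tending to one, every denominator is within a constant factor of

$$
\Sigma_c[D_{b,1}]\,\{\Sigma_c[D_{b,j}]+\Theta_c[D_{b,j}]\}.
$$

Lemma 5 then gives $Q_c(\Sigma_c)=O_P(n^{\zeta-1+o(1)})=o_P(\varepsilon^2)$. By minimization, the same holds for $Q_c(\widehat\Sigma_c)$.

Stationarity gives $\Sigma_c[D_{b,j}]=\Sigma_c[D_{b,1}]$. Also $\Theta_c[D_{b,j}]\le r^2\Sigma_c[D_{b,1}]$, and $\Theta_c[D_{b,j}]=0$ when $(j+1)b\le P$. By the triangle inequality and Lemma 7(b), the difference $\Delta=\widehat\Sigma_c-\Sigma_c$ satisfies (7) with probability tending to one.

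Work on that event. Lemmas 8 and 7(a) give $|\Delta[D]|\lesssim\delta_n(\widehat\Sigma_c+\Sigma_c)[D]$, so $\widehat\Sigma_c\preceq2\Sigma_c$. Let $S_c$ be the scale function of $\Sigma_c$. By Lemma 7(b), the scale function of $\widehat\Sigma_c$ is at most a constant times $S_c$ at integers up to $T/2$, and hence at integers up to $T$.

The representation in Lemma 8 can therefore be written with the nonrandom forms $S_c(k)M_k$, at the cost of a constant factor in the $e_k$. By Lemma 7(a), these forms are bounded by a constant times $\Sigma_c$. Lemma 6 now gives (4).

Part (i) follows because $6\zeta<\chi$. For (ii), (A4) gives $\Theta_c[D]\le K^2T|D|^2$. Lemma 7 with $k=b=1$ gives $\Sigma_c[D]\gtrsim\gamma_c(1)|D|^2$. Hence $r\lesssim\sqrt T$. If $T\le m$, this yields $\delta_n\lesssim n^{7\zeta-1/2}\to0$. ∎

**Proof of Proposition 3:** We construct two covariances for the treated cohort with different efficient variances. We then hide the difference between them behind treatment effects.

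**Step 1: Two covariances.** In both parts we choose a function $F$ on $\{0,\dots,T\}$ with $|F|\le1$ and $F(k)\ge0$ for $k\ge P$. Write $F_0=\max_{k<P}|F(k)|$ and $F_*=\max_k|F(k)|$. We also choose slopes $h_\pm$ with

$$
|h_\pm|\le a/T^2,\qquad h_+-h_-=aF/T^2,
$$

where $a\le1/6$ is specified in Step 2.

For (ii), take $F(k)=1(k\ge P)$ and $h_-=0$.

For (i), put $N=(\log n)/\pi$ and

$$
\Psi(z)=\frac{\cosh(N\vartheta)}{\cosh(N\pi/2)},\qquad\vartheta=\arccos(P/z),\qquad\operatorname{Re}z>0.
$$

Across $(0,P)$, $\vartheta$ only changes sign, so $\Psi$ is holomorphic. Since $0\le\operatorname{Re}\vartheta\le\pi/2$, we have $|\Psi|\le1$.

The function $\sinh(N\vartheta)/\sin\vartheta$ is likewise holomorphic and bounded. On the imaginary axis $|\sin\vartheta|\ge1$, so the maximum principle bounds this function by $\cosh(N\pi/2)$. Therefore $|\Psi'(z)|\le NP/|z|^2$.

It follows that $F_1(z)=\Psi(Tz)z^2/(1+z)^3$ satisfies

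$$
|F_1(z)|\le|1+z|^{-1},\qquad|F_1'(z)|\le(N+3)|1+z|^{-2}.
$$

The Paley–Wiener theorem (Rudin, 1987, Theorem 19.2) states that a holomorphic function on this half-plane with uniformly bounded $L^2$ norms on vertical lines is the Laplace transform of a function in $L^2(0,\infty)$, with proportional norm. Apply it to $F_1$ and $F_1'$. Then $F_1$ is the transform of a real $f$ with $\int(1+x^2)f(x)^2dx\lesssim N^2$. By Cauchy–Schwarz, $\int|f|\le CN$ for a constant $C\ge1$.

Set $F(z)=F_1(z/T)/(CN)$. Then $F(k)=\int\rho^kd\mu(\rho)$ for a signed measure $\mu$ on $[0,1]$ of total variation at most one. Define $h_\pm(k)=aT^{-2}\int\rho^kd\mu^\pm$, where $\mu^\pm$ are the positive and negative parts of $\mu$.

For $0<k\le P$, $\vartheta$ is imaginary. Also $F(0)=0$, so $F_0\le2n^{-1/2}$. On $[P,T]$, $F$ is positive and increasing, and

$$
F(k)\asymp F_*\asymp N^{-1}e^{-N\arcsin(P/T)}=n^{-\chi+o(1)}
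\quad\text{for }T-2T/N\le k\le T. \tag{10}
$$

In both parts, let $\gamma_\pm(k)=\sum_{l<k}h_\pm(l)$, and define the $T\times T$ matrices

$$
C_\pm(t,t')=\gamma_\pm(|t-P|)+\gamma_\pm(|t'-P|)-\gamma_\pm(|t-t'|),\qquad\Sigma_\pm=I+C_\pm.
$$

Put $\Delta=\Sigma_+-\Sigma_-$ and $\gamma=\gamma_+-\gamma_-$. Then $\|C_\pm\|_F\le3a$ and $\|\Delta\|_F\le3aF_*$, so $I/2\preceq\Sigma_\pm\preceq2I$ on $\mathbb R^T$. Both covariances satisfy (A2). In (i), both belong to $\mathcal C_1$.

**Step 2: The efficient variances differ.** Let $w$ equal $1/(T-P)$ in treated periods and zero elsewhere. Let $v_\pm$ be the minimum of $\Sigma_\pm[\kappa]$ over contrasts that agree with $w$ in the treated periods. Let $\kappa^0$ be the contrast of this kind that equals $-1/P$ in the untreated periods. Then $v_\pm\asymp|\kappa^0|^2\asymp1/T$.

The minimizer for $\Sigma_+$ is $\kappa^0+d$ with $d\perp\kappa^0$. Its first-order condition gives $|d|^2=-d'C_+(\kappa^0+d)$, so $|d|\lesssim a|\kappa^0|$. Therefore

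$$
v_+-v_-\ge\Delta[\kappa^0+d]\ge\Delta[\kappa^0]-O(a^2F_*/T).
$$

Draw periods independently and uniformly. Let $\pi_k$ be the probability that a treated and an untreated period are more than $k$ apart. Let $\pi_k^1$ and $\pi_k^0$ be the same probabilities for two treated and for two untreated periods. Since $\Delta[\kappa]=-\sum_{t,t'}\kappa_t\kappa_{t'}\gamma(|t-t'|)$ for contrasts,

$$
\Delta[\kappa^0]=aT^{-2}\sum_kF(k)(2\pi_k-\pi_k^1-\pi_k^0).
$$

We have $\pi_k^1\le(T-P-k)_+/(T-P)\le\pi_k$, and $\pi_k^0=0$ for $k\ge P$. Hence

$$
T(v_+-v_-)\ge a\Big\{\frac1T\sum_{k\ge P}F(k)\pi_k-2F_0-O(aF_*)\Big\}. \tag{11}
$$

In (ii), $F_0=0$ and the first term in braces is bounded away from zero. Take $a$ to be a small constant. Then $v_+/v_-\ge1+c_1$ for some $c_1>0$.

In (i), $\pi_k\gtrsim N^{-2}$ for $k\le T-T/N$. By (10), the first term in braces is at least a constant times $F_*/N^3$, and $F_0$ is of smaller order. Take $a=N^{-4}\min\{1,r_n/(\sqrt nF_*)\}$. Then

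$$
v_+/v_--1\gtrsim N^{-7}\min\{F_*,\,r_n/\sqrt n\}. \tag{12}
$$

Under both hypotheses, give the never-treated cohort the same white noise errors. Choose their variance so small that $nV^*=v_\pm+o(v_+-v_-)$.

**Step 3: Hiding the difference.** Define a subspace $\mathcal V$ of vectors supported on the treated periods.

- In (i), split those periods into a bounded number of intervals with lengths of order $T$ and at most $P/8$. Let $\mathcal V$ be the piecewise polynomials of degree $\lceil\log n\rceil$. Put $\varepsilon_0=n^{-1/2}$.
- In (ii), use intervals with lengths of order $Tn^{-3/4}$, or single periods if $T\le n^{3/4}$. Let $\mathcal V$ be the piecewise constants. Put $\varepsilon_0=n^{-3/4}$.

In both cases $w\in\mathcal V$, $\dim\mathcal V=o(n)$ and $na^2\varepsilon_0^2\to0$.

For every $t'$, the function $t\mapsto\gamma(|t-t'|)$ on the treated periods is within uniform distance $O(a\varepsilon_0/T)$ of $\mathcal V$. In (ii), this holds because $\gamma$ has Lipschitz constant $a/T^2$.

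In (i), consider one interval. If $|t-t'|\le P$ throughout it, the function is $O(aF_0/T)$ there. Otherwise, $t-t'$ has constant sign and $|t-t'|\ge7P/8$ throughout. Since $|F|\le1$ on the half-plane, a Taylor polynomial of degree $\lceil\log n\rceil-1$ approximates $F$ on this range of lags within $O(14^{-\log n})$. Summing over lags gives a polynomial of degree $\lceil\log n\rceil$ that approximates $\gamma$ as required.

Let $\Pi$ be the orthogonal projector onto $\mathcal V$. Let $\Pi_1$ project onto the complement of $\mathcal V$ within the treated coordinates, and $\Pi_0$ onto the untreated coordinates. The approximation above and the bound on $F_0$ give

$$
\|\Delta\Pi_1\|_F+\|\Pi_0\Delta\Pi_0\|_F\lesssim a\varepsilon_0. \tag{13}
$$

Put $\sigma=r_n/2$ and $\beta=0$. For the treated entities, draw independently

$$
\tau_i\sim\mathrm{Normal}(0,\sigma^2\Pi),\qquad\lambda_i\sim\mathrm{Normal}(0,\sigma^2/T).
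$$

Since $\dim\mathcal V=o(n)$, the sample covariance of the $\tau_i$ is at most $2\sigma^2\Pi$ with probability tending to one. On that event, $r\le r_n$.

Under the two mixtures, the treated $y_i$ are i.i.d. centered normal with covariances

$$
\Omega_\pm=\Sigma_\pm+\sigma^2\Pi+\sigma^2\mathbf 1\mathbf 1'/T\ \succeq\ I/2+\sigma^2\Pi.
$$

By (13),

$$
\|\Omega_-^{-1/2}\Delta\Omega_-^{-1/2}\|_F
\lesssim\|(I-\Pi)\Delta(I-\Pi)\|_F+\frac{\|\Delta\|_F}{\sigma}
\lesssim a\varepsilon_0+\frac{aF_*}{r_n}=o(n^{-1/2}).
$$

The Kullback–Leibler divergence between the two laws of the sample is at most a constant times $n$ times the square of the left side. By Pinsker's inequality, their total variation distance tends to zero.

**Step 4: Conclusions.** For (i), by (10) and (12), no value of $\widetilde V$ can have the stated accuracy under both hypotheses. The two failure probabilities therefore add up to at least $1-o(1)$. A mixture probability is at most the supremum over its components, which proves the claim.

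For (ii), consider the mixture with covariance $\Sigma_+=I+\Delta$. Given the data, $\tau_w$ is normal with variance $v/n$, where

$$
v=\min_{\kappa\in\mathbb R^T}\{\kappa'\Sigma_+\kappa+\sigma^2|\Pi(\kappa-w)|^2+\sigma^2(\mathbf 1'\kappa)^2/T\}.
$$

Take the minimizer $\kappa$, and put $\kappa^1=\kappa-\Pi_1\kappa$. By (13), $\kappa^{1\prime}\Sigma_+\kappa^1\le(1+o(1))v$.

Replace the treated part of $\kappa^1$ by that of $w$, and add a constant to its untreated part to obtain a contrast. The change has norm at most a constant times

$$
|\Pi(\kappa-w)|+|\mathbf 1'\kappa|/\sqrt T\lesssim\sqrt v/\sigma.
$$

Since $\sigma\to\infty$, we obtain $v\ge(1-o(1))v_+\ge(1+c_1-o(1))v_-$.

Choose $c>0$ with $(1+2c)^2<1+c_1$. An interval of length at most $(1+2c)\,2z_{\alpha/2}\sqrt{v_-/n}$ has conditional coverage below $1-\alpha$ by a fixed margin. A valid interval must therefore be longer than this with probability bounded away from zero. By Step 3, the same holds under $\Sigma_-$, where $nV^*/v_-\to1$. Decreasing $c$ if necessary proves (ii).

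It remains to verify (A4). In both constructions the variogram of the treated cohort is at least one at lag one.

In (i), Markov's polynomial inequality shows that a polynomial of degree $d$ stays above half its maximum modulus on a fraction of order $d^{-2}$ of an interval. Hence $\max_t\Pi_{tt}\lesssim(\log n)^2/T$. Run the construction with $r_n=\sqrt T/\{\log n\log(nT)\}$, which differs from $\sqrt T$ by a factor $n^{o(1)}$.

In (ii) with $T\ge n^2$, we have $\max_t\Pi_{tt}\lesssim n^{3/4}/T$. Take $r_n^2=n\log n$.

In both cases $\max_t\operatorname{Var}(\tau_{i,t})\log(nT)\to0$. A union bound gives $\max_{i,t}|\tau_{i,t}|\le1$ with probability tending to one. ∎

**Proof of Proposition 4:** Fix a treated cohort, and let $S_c$ be the scale function of $\Gamma_c+\Gamma_c'$. By (A3') and Lemma 7(b),

$$
\Sigma_0[D_{b,j}]\lesssim\Sigma_c[D_{b,j}]\asymp bS_c(b).
$$

Apply Lemma 5 to cohorts $c$ and $0$, as in the proof of Proposition 2. The true pair is feasible with probability tending to one, and its criterion is $o_P(\varepsilon^2)$. So, with probability tending to one, (7) holds for

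$$
\Delta=(\widehat\Gamma_c+\Gamma_c')-(\widehat\Gamma_c'+\Gamma_c).
$$

This is a difference of two members of $\mathcal C_K$. Let $S$ be the scale function of their sum.

The constraint gives $S(b)\lesssim S_c(b)$ for $b\in\mathcal B$. For $k\le T$, the largest $b\le k$ in $\mathcal B$ satisfies $k/b\le m$. Thus $S(k)\le S(b)\lesssim m^2S_c(k)$. Lemmas 8 and 7(a) give $|\Delta[D]|\lesssim m^2\delta_n\Sigma_c[D]$ for every contrast $D$.

Now $\widehat\Sigma_c-\Sigma_c=\widehat C_0-\Sigma_0+\Delta$. On a nonrandom subspace of bounded dimension, Lemma 5 shows that $\widehat C_0-\Sigma_0$ is $O_P(n^{-1/2})$ relative to $\Sigma_0$, and $\Sigma_0\preceq K^2\Sigma_c$.

In the notation of Lemma 6, the estimated variance form on the span of $\mathcal A$ is therefore $\langle\kappa,(I+B)\kappa\rangle$, with $\|B\|=O_P(m^2\delta_n)$. This proves the bound on $\widehat V$.

For $d=\hat\kappa-\kappa^*$, the first-order conditions give $\|d\|^2=-\langle d,B\hat\kappa\rangle$. Hence $\|d\|=O_P(m^2\delta_n)\sqrt{V^*}$. The span has bounded dimension, so the supremum of $|\xi|$ over its unit ball is $O_P(1)$. Therefore $\xi(d)=O_P(m^2\delta_n)\sqrt{V^*}$. Asymptotic normality follows from the first claim of Lemma 6. ∎
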